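# Smoothness, Dimension, and Nearly Exponential Lower Bounds on the Label Complexity of Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of a classification boundary that is the graph of a smooth function of $d$ variables. In fixed dimension, smoothness is known to reduce the number of labels greatly. We show that this benefit almost disappears in high dimensions.

Suppose that all partial derivatives of the boundary, of all orders, are bounded by one, and that the data density is bounded by a constant independent of $d$. Then every randomized active learner needs $\exp(d^{1-o(1)})$ labels in the worst case to reach any fixed error below $1/2$, even without noise. For the uniform distribution the power of $d$ is optimal, since $\exp(O(d\ln d))$ random examples suffice for boundaries that are merely Lipschitz.

We also treat the smaller class in which the boundary and all its derivatives are 1-Lipschitz in the Euclidean distance. Under the uniform distribution, its label complexity at accuracy $d^{-\beta}$ is $\exp(d^{\min(2\beta,1)+o(1)})$ for every fixed $\beta>0$. The main tool is a scheme for rounding $m$ real numbers simultaneously by bounded polynomials of degree $m^{o(1)}$ in each variable.

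**Keywords:** active learning, label complexity, smooth function, curse of dimensionality, metric entropy

## 1. Introduction

An active learner sees a pool of unlabeled examples and chooses which of them to have labeled. Its cost is the number of labels it requests. A central aim of the theory is to identify natural conditions under which this cost is small.

The basic success is a threshold on an interval, which binary search locates with logarithmically many labels. The standard nonparametric extension is the boundary fragment class. Here an instance is a pair $(x,t)\in[0,1]^d\times[0,1]$, and its label records whether $t$ lies below an unknown smooth function $f(x)$.

Wang (2011) showed that smoothness makes the disagreement coefficient of this class small. Under regularity conditions on the density, the coefficient is $O(\varepsilon^{-d/(\alpha+d)})$ for smoothness of order $\alpha>d$, and $O(\log^{2d}(1/\varepsilon))$ for infinite smoothness. He concluded that active learning improves on passive learning for smooth problems under Tsybakov's noise condition.

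These results hold $d$ fixed and let $\varepsilon$ tend to zero. In many learning problems the situation is the opposite: the dimension is large, and a moderate error is acceptable. The fixed-dimension rates depend on the ratio $d/\alpha$, so one may hope that enough smoothness compensates for any dimension. Infinite smoothness is the natural test of this hope.

In this paper we show that the hope fails. Consider boundaries with all partial derivatives bounded by one, and any distribution whose density is bounded by a constant. We prove that an algorithm needs

$$\exp\left(d\cdot e^{-O(\sqrt{\ln d\,\ln\ln d})}\right)$$

labels to beat random guessing by a constant. This holds without noise, with the distribution known, and even if arbitrary yes/no questions about the target are allowed.

For the uniform distribution we also prove two-sided bounds, with smoothness measured in any $\ell_p$ distance, $1\le p\le2$. They are governed by the effective dimension $K=\min(d,\,d^{2/p-1}/\varepsilon^2)$. For $\varepsilon\le1/4$ and large $K$, the logarithm of the label complexity lies between $K^{1-o(1)}$ and $O(K\ln(d/\varepsilon))$. The lower bound holds for infinitely smooth boundaries, and the upper bound holds for Lipschitz ones.

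The reason is a structural fact. Almost all of the cube can be divided into cells of volume at most $\exp(-d^{1-o(1)})$ in such a way that *every* assignment of zeros and ones to the cells is nearly realized by a function with all derivatives bounded by one.

### 1.1 Related Works

Castro and Nowak (2008) obtained minimax rates, up to logarithms, for boundary fragments under a geometric noise condition. Locatelli et al. (2018) attained these rates without knowing the smoothness or the noise exponent. Like Wang (2011), both papers treat the dimension as a constant.

The class of functions with all partial derivatives bounded by one is well known in information-based complexity. Novak and Woźniakowski (2009) proved that approximating it in the *supremum* norm takes exponentially many measurements. Kunsch (2017) extended this to randomized algorithms. Vybíral (2014) gave positive results for smaller classes. For deterministic integration, see Hinrichs et al. (2014), and Novak and Sengelen Sevim (2026) with the references there. Krieg and Ullrich (2026) survey the area.

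Classification error is an $L_1$ distance, and learners are randomized. Neither supremum-norm bounds nor deterministic bounds apply in this setting, as Section 3.3 explains. We are not aware of an earlier lower bound for this class that is superpolynomial in $d$ for randomized algorithms at fixed $L_1$ accuracy.

Our construction builds on the idea of noise-resistant rounding with shared randomness, due to Kindler et al. (2008). Impagliazzo et al. (2022) and Hopkins et al. (2024) use such rounding for replicable learning. Naor and Regev (2023) construct a tiling of nearly optimal surface area recursively. These works control how often nearby points are rounded differently. We need to control derivatives of all orders at all points.

We borrow two further devices. One is selection by exponential clocks (see Buchbinder et al., 2013). The other is the observation that the output probabilities of a query algorithm are polynomials (Nisan and Szegedy, 1994; Beals et al., 2001).

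## 2. Background

The instance space is $\mathcal X=[0,1]^d\times[0,1]$. A function $f:[0,1]^d\to\mathbb R$ defines the classifier $h_f$, with $h_f(x,t)=1$ if $t\le f(x)$ and $h_f(x,t)=-1$ otherwise. For a class $F$ of functions, let $\mathcal H(F)=\{h_f:f\in F\}$.

For a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$ with marginal $\mathcal D_X$, let $er(h)$ be the probability that $h$ misclassifies a random example. Learners may be randomized and may output any measurable classifier.

**Definition 1** *Let $\mathcal D_X$ be uniform on $\mathcal X$.*

- *$N_{\rm act}(\varepsilon,\mathcal H)$ is the least number of label requests with which an active learner with an unlimited pool achieves $er(\hat h)\le\varepsilon$ with probability at least $2/3$, whenever the labels are given without noise by a member of $\mathcal H$.*
- *$N_{\rm pass}(\varepsilon,\mathcal H)$ is the least number of i.i.d. labeled examples with which a learner achieves $er(\hat h)\le\inf_{h\in\mathcal H}er(h)+\varepsilon$ with probability at least $2/3$, for every conditional distribution of the labels.*

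The label complexity of agnostic active learning lies between these two numbers.

Our lower bounds hold in the stronger model of Kulkarni et al. (1993). There the learner knows $\mathcal D_X$ and adaptively asks arbitrary *binary questions* about the target. A label request is such a question. The unlabeled pool is independent of the target, so it can be regarded as part of the learner's randomness.

We use three standard facts.

1. **Hoeffding's inequality.** If the $Z_i\in[0,\pi_i]$ are independent, then $\sum_iZ_i$ deviates from its mean by at least $z$ in a given direction with probability at most $\exp(-2z^2/\sum_i\pi_i^2)$.
2. **Bernstein's inequality.** A trigonometric polynomial $g$ of degree at most $L$ satisfies $\sup_{\mathbb R}|g'|\le L\sup_{\mathbb R}|g|$.
3. **Exponential clocks.** If $T,T'$ are independent exponential variables with rates $\lambda,\lambda'$, then $\min(T,T')$ is exponential with rate $\lambda+\lambda'$, and $\Pr(T<T')=\lambda/(\lambda+\lambda')$.

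## 3. Main Results

Section 3.1 defines the smoothness classes. Section 3.2 states the bounds and derives them from one structural lemma. Section 3.3 compares them with earlier methods.

### 3.1 Smoothness

For a vector $\mathbf k$ of $d$ nonnegative integers, let $|\mathbf k|=\sum_ik_i$, and let $D^{\mathbf k}$ be the corresponding partial derivative. When $d$ is fixed, the distance used to measure smoothness affects only constants. When $d$ grows it matters, so we keep it as a parameter $p\in[1,2]$.

**Definition 2 (Infinitely Smooth Functions)** *$F_p^\infty$ is the set of infinitely differentiable $f:[0,1]^d\to[0,1]$ such that*

$$|D^{\mathbf k}f(x)-D^{\mathbf k}f(x')|\le\|x-x'\|_p$$

*for all $x,x'$ and all $\mathbf k$, including $\mathbf k=0$. For $0<\gamma\le1$, $G_\gamma$ is the set of infinitely differentiable $g:[0,1]^d\to[0,1]$ with $\|D^{\mathbf k}g\|_\infty\le\gamma^{|\mathbf k|}$ for all $\mathbf k$.*

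Thus $F_1^\infty=G_1$ consists of the $[0,1]$-valued functions with all partial derivatives bounded by one.

**Definition 3 (Lipschitz Functions)** *$\mathrm{Lip}_{p,C}$ is the set of $f:[0,1]^d\to\mathbb R$ with $|f(x)-f(x')|\le C\|x-x'\|_p$ for all $x,x'$.*

Wang (2011) defines the hypothesis space $\mathcal H_C^\alpha$ by a bound $C$ on the sum of two terms. The first is the largest supremum norm of a derivative of order less than $\alpha$. The second is the Hölder seminorm of the highest such derivatives. For $\mathcal H_C^\infty$ the bound is required for every $\alpha$.

Suppose that this seminorm is computed in the $\ell_p$ distance and that $C\ge3$. Every derivative of a function in $F_p^\infty$ is bounded by one, and $\min(2,z)\le2z^\lambda$ for $z\ge0$ and $0<\lambda\le1$. Hence

$$\mathcal H(F_p^\infty)\subset\mathcal H_C^\alpha\qquad\text{for every }\alpha\in(0,\infty].$$

In the other direction, $\mathcal H_C^\infty\subset\mathcal H(\mathrm{Lip}_{p,C})$, and $\mathcal H_C^\alpha\subset\mathcal H(\mathrm{Lip}_{1,C})$ for every $\alpha\ge1$.

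### 3.2 Label Complexity

Throughout, let

$$M(\kappa)=\kappa\exp\left(-c_0\sqrt{\ln\kappa\,\ln\ln\kappa}\right)=\kappa^{1-o(1)},\qquad\kappa\ge\kappa_0 .$$

Here $c_0$ and $\kappa_0$ are absolute constants, chosen in the proof of Lemma 6. We enlarge $\kappa_0$ so that $e^{M(\kappa)}\ge\ln^2\kappa$ and $\ln\kappa>12$ for all $\kappa\ge\kappa_0$.

**Theorem 4** *Let $0<\gamma\le1$ and $\kappa=\gamma^2d\ge\kappa_0$. Let $\mathcal D_X$ be any distribution on $\mathcal X$ with density at most $b$. For every randomized algorithm that asks at most $e^{M(\kappa)}$ binary questions, there is a $g\in G_\gamma$ such that, when the labels are given by $h_g$, the output satisfies*

$$er(\hat h)>\frac12-\frac{3b}{\ln\kappa}$$

*with probability at least $1-\exp(-e^{M(\kappa)})$.*

The case $\gamma=1$ is the result announced in the introduction. The distribution is not tailored to the construction: the theorem holds for every bounded density, including the uniform one.

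The next theorem adds the dependence on the accuracy and gives an upper bound.

**Theorem 5** *Let $\mathcal D_X$ be uniform, $1\le p\le2$, $C\ge1$ and $0<\varepsilon\le1/4$. Put*

$$K=\min\left(d,\ \frac{d^{2/p-1}}{\varepsilon^2}\right),$$

*and assume $K\ge16\kappa_0$. If $\mathcal H(F_p^\infty)\subset\mathcal H\subset\mathcal H(\mathrm{Lip}_{p,C})$, then*

$$M(K/16)\le\ln N_{\rm act}(\varepsilon,\mathcal H)\le\ln N_{\rm pass}(\varepsilon,\mathcal H)\le c_1K\ln\frac d\varepsilon,$$

*where $c_1$ depends only on $C$.*

Both lower bounds rest on the following lemma, which is proved in Section 4.

**Lemma 6** *Let $0<\gamma\le1$, $\kappa=\gamma^2d\ge\kappa_0$ and $\delta=1/\ln\kappa$. For every Borel probability measure $\mu$ on $[0,1]^d$ there is a finite family $(A_\sigma)_{\sigma\in\Sigma}$ of disjoint Borel subsets of $[0,1]^d$ with the following properties.*

1. *Each $A_\sigma$ has Lebesgue measure at most $e^{-2M(\kappa)}$.*
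2. *$\mu(\bigcup_\sigma A_\sigma)\ge1-\delta$.*
3. *For every $a\in\{0,1\}^\Sigma$ there is a $g_a\in G_\gamma$ such that $|g_a-a_\sigma|\le\delta$ on $A_\sigma$, for all $\sigma$.*

**Proof of Theorem 4** Write $M=M(\kappa)$ and note that $b\ge1$. Apply Lemma 6 to the distribution $\mu$ of $x$. Let $E_\sigma=A_\sigma\times(\delta,1-\delta)$ and $\pi_\sigma=\mathcal D_X(E_\sigma)$. Then

$$\pi_\sigma\le be^{-2M},\qquad 1\ge\sum_\sigma\pi_\sigma\ge1-\delta-2b\delta\ge1-3b\delta .$$

Choose $a$ uniformly from $\{0,1\}^\Sigma$ and let the target be $h_{g_a}$. Every point of $E_\sigma$ then has label $2a_\sigma-1$.

Fix a classifier $h$. Its error is at least $\sum_\sigma Z_\sigma$, where

$$Z_\sigma=\mathcal D_X\big(E_\sigma\cap\{h\ne2a_\sigma-1\}\big).$$

The $Z_\sigma$ are independent, lie in $[0,\pi_\sigma]$, and have means $\pi_\sigma/2$. Since $\sum_\sigma\pi_\sigma^2\le be^{-2M}$, Hoeffding's inequality with deviation $b\delta$ gives

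$$\Pr_a\left(er(h)\le\tfrac12-3b\delta\right)\le\exp(-2\delta^2e^{2M})\le\exp(-2e^M).$$

Once its randomness is fixed, an algorithm that asks at most $e^M$ binary questions has at most $\exp(e^M)$ possible outputs. By the union bound, its error is at most $\frac12-3b\delta$ with probability at most $\exp(-e^M)$ over $a$. Averaging over the algorithm's randomness, and then fixing a suitable $a$, proves the theorem. ■

**Proof of Theorem 5** We begin with the lower bound. Let $\gamma=\sqrt{K/(16d)}$. Then $\gamma\le1$, $\gamma^2d=K/16$ and $4\varepsilon\gamma\le d^{1/p-1}$. For $g\in G_\gamma$, the function $f=4\varepsilon g$ takes values in $[0,1]$, and

$$|D^{\mathbf k}f(x)-D^{\mathbf k}f(x')|\le4\varepsilon\gamma\|x-x'\|_1\le\|x-x'\|_p .$$

Hence $f\in F_p^\infty$.

Label requests for $h_f$ are binary questions about $g$. If $\hat h$ has error at most $\varepsilon$ for the target $h_f$, then $(x,t)\mapsto\hat h(x,4\varepsilon t)$ has error at most $1/4$ for the target $h_g$. By Theorem 4 with $b=1$, this cannot be achieved with probability $2/3$ for all $g$ using at most $e^{M(K/16)}$ questions.

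The middle inequality is immediate from the definitions.

The upper bound is a standard argument. It combines trigonometric truncation (compare Hsu et al., 2021) with learning from a finite cover (Benedek and Itai, 1991).

Let $f\in\mathrm{Lip}_{p,C}$. Clipping $f$ to $[0,1]$ preserves the Lipschitz bound and changes $h_f$ only on a null set, so assume $0\le f\le1$. Almost everywhere, $\|\nabla f\|_2^2\le C^2d^{2/p-1}$. Let $\hat f_{\mathbf k}$ be the coefficients of $f$ in the orthonormal cosine basis of $L_2([0,1]^d)$. Integration by parts and Bessel's inequality give

$$\pi^2\sum_{\mathbf k}\|\mathbf k\|_2^2\,\hat f_{\mathbf k}^2\le C^2d^{2/p-1}.$$

Put $J=2C^2d^{2/p-1}/\varepsilon^2$. Deleting the terms with $\|\mathbf k\|_2^2>J$ changes $f$ by at most $\varepsilon/4$ in $L_2$. The remaining basis functions span a space of dimension

$$R\le\min\left((d+1)^J,\ (1+\sqrt J)^d\right).$$

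Thus $\ln R=O(K\ln(d/\varepsilon))$, with a constant depending only on $C$.

The unit ball of this space has an $\varepsilon/4$-net of size at most $(12/\varepsilon)^R$. Every clipped $f$ is within $\varepsilon/2$ of the net in $L_2$, and hence in $L_1$. Two classifiers $h_f,h_{f'}$ disagree on a set of measure at most $\|f-f'\|_1$. By Hoeffding's inequality and a union bound, empirical risk minimization over the net succeeds with $O(\varepsilon^{-2}R\ln(12/\varepsilon))$ examples. ■

#### 3.2.1 Exponents for Smooth Problems

We now specialize to the two most natural distances.

**Corollary 7** *Let $\mathcal D_X$ be uniform, fix $C\ge3$, and let $d\to\infty$.*

1. *Fix $\varepsilon\in(0,1/2)$. For $\mathcal H(F_1^\infty)$, both $N_{\rm act}$ and $N_{\rm pass}$ equal $\exp(d^{1+o(1)})$. The same holds for $\mathcal H_C^\alpha$ defined with the $\ell_1$ distance, uniformly in $\alpha\in[1,\infty]$.*
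2. *Fix $\beta>0$ and let $\varepsilon=d^{-\beta}$. For $\mathcal H(F_2^\infty)$, and for $\mathcal H_C^\infty$ defined with the Euclidean distance, both $N_{\rm act}$ and $N_{\rm pass}$ equal $\exp(d^{\min(2\beta,1)+o(1)})$.*
3. *Fix $\varepsilon\in(0,1/2)$. The logarithm of the $\varepsilon$-covering number of $F_1^\infty$ in $L_1([0,1]^d)$ equals $\exp(d^{1+o(1)})$.*

**Proof** Parts 1 and 2 follow from Theorem 5 and the inclusions of Section 3.1. For $\varepsilon>1/4$ in part 1, use Theorem 4 for the lower bound and monotonicity in $\varepsilon$ for the upper bound.

The upper bound in part 3 is given by the net in the proof of Theorem 5. For the lower bound, an $\varepsilon$-cover of size at most $2^n$ lets a learner reach error $\varepsilon$ with $n$ binary questions, so Theorem 4 applies. ■

The range of $\varepsilon$ in part 3 cannot be enlarged. For $\varepsilon\ge1/2$, the constant function $1/2$ alone is a cover.

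### 3.3 Discussion

It is easy to see that the disagreement coefficient is large in high dimensions. Recall that $\theta(\varepsilon)$ is the supremum over $\rho\ge\varepsilon$ of $1/\rho$ times the mass of the region where hypotheses within distance $\rho$ of the target disagree (Hanneke, 2007). The functions

$$g_z(x)=\prod_{i=1}^d\cos^2\frac{x_i-z_i}2,\qquad z\in[0,1]^d,$$

belong to $F_1^\infty$, satisfy $g_z(z)=1$, and have integral at most $0.98^d$. So for the uniform distribution and the target boundary $f\equiv0$, we have $\theta(\varepsilon)=1/\varepsilon$ whenever $0.98^d\le\varepsilon\le1$.

This does not make learning hard. At fixed accuracy, a learner can ignore all these peaks. For the same reason, lower bounds in the supremum norm say nothing about classification error.

Deterministic lower bounds do not transfer either. They choose a bad function after the sample points are known, whereas our target must be fixed before a randomized learner chooses its points.

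What is needed is a very large family of functions that differ on most of the cube. In fixed dimension one places independent bumps in the cells of a grid. In high dimensions almost every point is close to a wall of its cell, so smoothing the walls destroys the bumps. Lemma 6 supplies a partition that survives smoothing.

## 4. Proof of Lemma 6: Rounding by Polynomials of Low Individual Degree

The *individual degree* of a polynomial is its largest degree in a single variable. Lemma 6 is derived from the following theorem.

**Theorem 8** *Let $r$ be a sufficiently large integer, $s=r^r$ and $m=s^r$. For every Borel probability measure $\nu$ on $[-1,1]^m$ there are real polynomials $P_\sigma$ and disjoint Borel sets $U_\sigma\subset[-1,1]^m$, indexed by $\sigma\in\{-1,1\}^m$, such that:*

*(i) each $P_\sigma$ has individual degree at most $s^{20}=m^{20/r}$;*

*(ii) $P_\sigma\ge0$ and $\sum_\sigma P_\sigma\le1$ on all of $[-1,1]^m$;*

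*(iii) if $u\in U_\sigma$, then $P_\sigma(u)\ge1-1/s$ and $\sigma_ju_j>-1/2$ for every $j$;*

*(iv) $\nu(\bigcup_\sigma U_\sigma)\ge1-2/s$.*

**Proof of Lemma 6** Let $r$ be the largest integer with $r^{r^2+41r}\le\kappa$. Taking $\kappa_0$ large makes $r$ as large as we need. Let $s=r^r$, $m=s^r$ and $L=s^{20}$. Then $19mL^2\le\kappa$.

By the maximality of $r$, we have $\ln(\kappa/m)=O(r\ln r)$ and $s\ge2\ln\kappa$. Since $r^2\ln r\le\ln\kappa$, we also have $r\ln r\le\sqrt{\ln\kappa\,\ln\ln\kappa}$. We can therefore fix $c_0$ so that $m/7\ge2M(\kappa)$.

Let $B=\lceil18L^2/\gamma^2\rceil$. Since $mB\le19mL^2/\gamma^2\le d$, there are disjoint sets $I_1,\dots,I_m\subset\{1,\dots,d\}$ of size $B$. Define

$$u_j(x)=\sin\Big(\frac\gamma L\sum_{i\in I_j}\big(x_i-\tfrac12\big)\Big),\qquad j=1,\dots,m .$$

Apply Theorem 8 to the image $\nu$ of $\mu$ under $x\mapsto u(x)$. Put

$$A_\sigma=\{x\in[0,1]^d:u(x)\in U_\sigma\},\qquad g_a(x)=\sum_\sigma a_\sigma P_\sigma(u(x)).$$

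Property 2 follows from (iv). By (ii) and (iii), $|g_a-a_\sigma|\le1/s\le\delta$ on $A_\sigma$.

Next we check that $g_a\in G_\gamma$. The formula defines $g_a$ on all of $\mathbb R^d$, and $0\le g_a\le1$ there by (ii). By (i), as a function of any one coordinate $x_i$, it is a trigonometric polynomial of degree at most $L$ in $\gamma x_i/L$. The same is true of each of its partial derivatives. By Bernstein's inequality, each differentiation multiplies the supremum over $\mathbb R^d$ by at most $\gamma$. This proves property 3.

For property 1, let $x$ be uniform on $[0,1]^d$. The $u_j(x)$ are then independent and symmetric. Since $0\le(\sin z)/z\le e^{-z^2/6}$ for $0<z\le\pi$,

$$\mathbb E\,u_j^2=\frac12\left(1-\Big(\frac{\sin(\gamma/L)}{\gamma/L}\Big)^{B}\right)\ge\frac{1-e^{-3}}2\ge0.475 .$$

On the other hand, $\mathbb E\,u_j^2\le\frac14+\frac34\Pr(|u_j|\ge\frac12)$. By symmetry, $\Pr(\sigma_ju_j\le-\frac12)\ge0.15$. So by (iii), the volume of $A_\sigma$ is at most $0.85^m\le e^{-m/7}\le e^{-2M(\kappa)}$. ■

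The rest of this section proves Theorem 8. We first describe the idea informally.

Rounding the coordinates separately is too expensive, because some coordinate is typically within $1/m$ of the rounding threshold. Instead we merge the coordinates along a tree and postpone all close decisions. Each node keeps a short list of candidate roundings, with weights that vary smoothly. Only the root makes a final choice, and a single choice is rarely close. A node has just $s$ children, so it needs their weights only to precision $s^{-O(1)}$. Each weight is a smooth function of a few sums, and such functions have approximations of very low individual degree.

From now on let $q=r^3$. All inequalities are asserted for sufficiently large $r$. We often use that $\ln m=r^2\ln r=o(q)$.

Let $Z$ be a sum of $q$ independent variables, each uniform on $[-\frac1{2q},\frac1{2q}]$, and define

$$\chi(z)=\Pr\left(Z\le z+\tfrac12\right).$$

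Then $\chi=0$ on $(-\infty,-1]$, $\chi=1$ on $[0,\infty)$, and $\chi$ is $q$-Lipschitz.

**Lemma 9** *For every $z_0\in\mathbb R$ there is a polynomial $Q:[-1,1]^s\to[0,1]$ of individual degree at most $24q^2$ such that*

$$\Big|Q(y)-\chi\Big(z_0+q\sum_{j=1}^sy_j\Big)\Big|\le\eta:=2^{2-q}\qquad\text{for all }y\in[-1,1]^s .$$

**Proof** The argument $z=z_0+q\sum_jy_j$ ranges over an interval of length $2qs$. If this interval misses $[-1,0]$, a constant $Q$ works. Otherwise $|z|\le W-1$ throughout, where $W=3qs$.

Let $\psi$ be the $2W$-periodic function equal to $1$ on $(0,W)$ and to $0$ on $(-W,0)$. For $|z|\le W-1$ we have $\chi(z)=\mathbb E\,\psi(z+\frac12-Z)$. The Fourier series of $\psi$ gives

$$\chi(z)=\frac12+\frac2\pi\sum_{k\ge1\text{ odd}}\frac{\varphi(\omega_k)}k\sin\big(\omega_k(z+\tfrac12)\big),$$

where

$$\omega_k=\frac{\pi k}W,\qquad\varphi(\omega)=\left(\frac{\sin(\omega/2q)}{\omega/2q}\right)^q .$$

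Let $k_0=4qW/\pi\le4q^2s$. Since $|\varphi(\omega_k)|\le(k_0/2k)^q$, the terms with $k>k_0$ contribute at most $2^{-q}(1/k_0+1/q)\le2^{-q}$.

For $k\le k_0$ we have $\omega_k\le4q$. The corresponding sine is the imaginary part of

$$e^{i\omega_k(z_0+1/2)}\prod_{j=1}^se^{i\omega_kqy_j}.$$

Replace each factor of the product by its Taylor polynomial of degree $n-1$, where $n=24q^2$. The error in one factor is at most $(4q^2)^n/n!\le(e/6)^n\le2^{-n}$. The error in the product is therefore at most $2s2^{-n}$. Summed over $k\le k_0$, these errors are at most $2sk_02^{-n}\le2^{-q}$.

We obtain a real polynomial $Q_0$ of the required degree with error at most $\eta/2$. The polynomial $Q=(Q_0+\eta/2)/(1+\eta)$ takes values in $[0,1]$ and has error at most $\eta$. ■

**Lists, scores and weights.** Consider the complete $s$-ary tree of height $r$, whose leaves are the coordinates $1,\dots,m$. A *candidate* at a node $v$ is an assignment $\sigma$ of signs to the leaves below $v$. Its restriction to a child $c$ is written $\sigma_c$. Sums and products over $c$ always range over the children of $v$.

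For each internal node $v$ and each candidate $\sigma$ at $v$, draw a number $\xi_v(\sigma)$ such that the variables $e^{-\xi_v(\sigma)}$ are independent standard exponentials.

A *list system* assigns a nonempty set $\Lambda_v$ of candidates to each node. We require $\Lambda_j=\{-1,1\}$ at each leaf $j$, and $\Lambda_v\subset\prod_c\Lambda_c$ at each internal node $v$.

Given $\xi$ and a list system, we define weights $w_v$ and scores $S_v$. They are functions of $u\in[-1,1]^m$, although we suppress $u$ in the notation. At a leaf,

$$w_j(\sigma)=\chi(q\sigma u_j).\tag{1}$$

At an internal node,

$$S_v(\sigma)=\xi_v(\sigma)+q\sum_cw_c(\sigma_c),\qquad\sigma\in\prod_c\Lambda_c,\tag{2}$$

$$w_v(\sigma)=\prod_{\tau\in\Lambda_v}\chi\big(S_v(\sigma)-S_v(\tau)\big),\qquad\sigma\in\Lambda_v.\tag{3}$$

The score $S_v$ depends only on the lists strictly below $v$, and the weight $w_v$ depends also on $\Lambda_v$.

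All weights lie in $[0,1]$. At each $u$, every list contains a candidate of weight one: a sign with $\sigma u_j\ge0$ at a leaf, and a member of highest score at an internal node. A candidate whose score trails another member of the list by at least one has weight zero.

**Lemma 10** *Let $v$ be a node other than the root. Fix $\xi$, and fix lists of size at most $q$ at $v$ and at its descendants. For each $\sigma\in\Lambda_v$ there is a polynomial $\tilde w_v(\sigma)$ in the variables below $v$, of individual degree at most $s^{10}$, such that*

$$0\le\tilde w_v(\sigma)\le1,\qquad|\tilde w_v(\sigma)-w_v(\sigma)|\le s^{-4}\qquad\text{on all of }[-1,1]^m .$$

**Proof** We show by induction that at height $h$ there are $[0,1]$-valued polynomials with individual degree at most $(24q^3)^{h+1}$ and error at most $e_h=(3q^3s)^h\eta$.

At a leaf, use Lemma 9 with $z_0=0$ and $y=(\sigma u_j,0,\dots,0)$.

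At an internal node, let $Q_\tau$ be the polynomial of Lemma 9 for $z_0=\xi_v(\sigma)-\xi_v(\tau)$, and set

$$\tilde w_v(\sigma)=\prod_{\tau\in\Lambda_v}Q_\tau\Big(\big(\tilde w_c(\sigma_c)-\tilde w_c(\tau_c)\big)_c\Big).$$

The $s$ arguments of $Q_\tau$ lie in $[-1,1]$, so the product lies in $[0,1]$. Each variable $u_j$ enters only one of these arguments. Hence the individual degree grows by a factor of at most $q\cdot24q^2$.

Since $\chi$ is $q$-Lipschitz, each factor differs from the corresponding factor of (3) by at most $\eta+2q^2se_{h-1}$. There are at most $q$ factors, all in $[0,1]$. So the total error is at most $q\eta+2q^3se_{h-1}\le e_h$.

Finally, $h\le r-1$ and $q^{3r}=s^9$. The degree is therefore at most $24^rs^9\le s^{10}$, and the error is at most $3^rs^9m\,2^{2-q}\le s^{-4}$. ■

**Ideal lists.** Given $u$ and $\xi$, we define one particular list system from the leaves upward. Its lists, scores and weights are marked with a star and evaluated at this $u$. At an internal node $v$, let $S_v^{\max}$ be the maximum of $S_v^*$ over $\prod_c\Lambda_c^*$, and put

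$$\Lambda_v^*=\Big\{\sigma\in\prod_c\Lambda_c^*:\ S_v^*(\sigma)\ge S_v^{\max}-3\Big\}.$$

Call the pair $(u,\xi)$ *good* if the following three conditions hold.

- **(G1)** $|\Lambda_v^*|\le q$ at every node $v$.
- **(G2)** At every internal node $v$, each $\sigma\in\Lambda_v^*$ has $w_c^*(\sigma_c)>0$ for all children $c$.
- **(G3)** At the root, one candidate $\sigma^*$ has a score that exceeds all other scores by more than $1/s$.

**Lemma 11** *For every $u\in[-1,1]^m$, the pair $(u,\xi)$ is good with probability at least $1-2/s$ over $\xi$.*

**Proof** Fix an internal node $v$ and condition on the values of $\xi$ strictly below $v$. Let $\lambda$ be the probability distribution on $\prod_c\Lambda_c^*$ that is proportional to $\exp(q\sum_cw_c^*(\sigma_c))$. It is a product distribution.

The variables $T_\sigma=e^{-\xi_v(\sigma)}/\lambda(\sigma)$ are independent exponentials with rates $\lambda(\sigma)$. Moreover, $S_v^*(\sigma)+\ln T_\sigma$ does not depend on $\sigma$. Thus

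$$\Lambda_v^*=\{\sigma:T_\sigma\le e^3T_{\min}\},$$

where $T_{\min}=\min_\sigma T_\sigma$ is a standard exponential.

*Condition (G1).* Let $t=q/e^5$. If $|\Lambda_v^*|>q$, then either $T_{\min}>t$, or at least $q$ of the $T_\sigma$ are at most $e^3t$. Since $\Pr(T_\sigma\le e^3t)\le e^3t\lambda(\sigma)$, a union bound over sets of size $q$ gives

$$\Pr(|\Lambda_v^*|>q)\le e^{-t}+\frac{(e^3t)^q}{q!}\le e^{-t}+e^{-q}\le2e^{-q/150}.$$

*Condition (G2).* Suppose that the lists of all children have size at most $q$. Let $A$ be the set of $\sigma\in\prod_c\Lambda_c^*$ with $w_c^*(\sigma_c)=0$ for some $c$. Every child has a candidate of weight one, so $\lambda(A)\le sqe^{-q}<1$.

If $A$ meets $\Lambda_v^*$, then $\min_{\sigma\in A}T_\sigma\le e^3\min_{\sigma\notin A}T_\sigma$. This event has probability

$$\frac{\lambda(A)}{\lambda(A)+e^{-3}(1-\lambda(A))}\le e^3\lambda(A)\le e^3sqe^{-q}.$$

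*Condition (G3).* At the root, consider for each $\sigma$ the event that $e^{1/s}T_\sigma<T_\tau$ for all $\tau\ne\sigma$. These events are disjoint, and the event for $\sigma$ has probability

$$\frac{e^{-1/s}\lambda(\sigma)}{e^{-1/s}\lambda(\sigma)+1-\lambda(\sigma)}\ge e^{-1/s}\lambda(\sigma).$$

So (G3) fails with probability at most $1-e^{-1/s}\le1/s$.

If (G1) or (G2) fails somewhere, then one of them fails at an internal node whose children all have lists of size at most $q$. There are fewer than $m$ internal nodes. The total probability of failure is therefore at most

$$m\left(2e^{-q/150}+e^3sqe^{-q}\right)+\frac1s\le\frac2s .\qquad■$$

**Proof of Theorem 8** There are finitely many list systems, and for each of them the scores and weights are continuous in $(u,\xi)$. So the set of good pairs is Borel, and $\sigma^*$ is a Borel function on it.

By Lemma 11 and Fubini's theorem, we can fix $\xi$ so that $(u,\xi)$ is good on a set of $u$ of $\nu$-measure at least $1-2/s$. Let $U_\sigma$ be the part of this set on which $\sigma^*=\sigma$. This gives (iv).

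The polynomials are defined by Algorithm 1. It has access to $u$ only by tossing coins whose biases are the polynomials of Lemma 10. We fix one such polynomial for each node, each candidate, and each choice of lists at that node and below it.

> **Initially:** $\Lambda_j\leftarrow\{-1,1\}$ for every leaf $j$.
>
> **For** each internal node $v$, from the bottom of the tree upward:
>
> 1. For each child $c$ and each $\tau\in\Lambda_c$, toss $s^9$ times a coin whose bias is the value at $u$ of $\tilde w_c(\tau)$, formed from the lists already chosen. Let $\hat w_c(\tau)$ be the fraction of heads.
> 2. For each $\sigma\in\prod_c\Lambda_c$, let $\hat S_v(\sigma)=\xi_v(\sigma)+q\sum_c\hat w_c(\sigma_c)$.
> 3. Set $\Lambda_v\leftarrow\{\sigma\in\prod_c\Lambda_c:\hat S_v(\sigma)\ge\max\hat S_v-2\}$. If $|\Lambda_v|>q$, stop without output.
>
> **Return** the maximizer of $\hat S_v$ at the root, breaking ties in a fixed order.

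*Algorithm 1: Rounding with polynomial coins*

Let $P_\sigma(u)$ be the probability that the algorithm returns $\sigma$. The stopping rule ensures that Lemma 10 applies to every coin used. All biases therefore lie in $[0,1]$ for every $u\in[-1,1]^m$, which gives (ii).

*The degree.* The algorithm is a finite decision tree in which the earlier outcomes determine the next coin. The probability of a complete sequence of outcomes is a product of factors $\tilde w_c(\tau)$ and $1-\tilde w_c(\tau)$. Each $P_\sigma$ is a sum of such products.

A variable $u_j$ occurs only in the coins of the $r$ non-root nodes on the path from leaf $j$ to the root. In any run, each of these nodes has at most $q$ coins, and each coin is tossed $s^9$ times. The degree in $u_j$ is thus at most $rq\cdot s^9\cdot s^{10}\le s^{20}$. This proves (i).

*Accuracy of the estimates.* It remains to prove (iii). Fix $u$ such that $(u,\xi)$ is good. The algorithm computes at most $2mq$ fractions $\hat w_c(\tau)$. Conditionally on the past, each is within $s^{-4}$ of its bias except with probability at most $2e^{-2s}$.

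So with probability at least $1-4mqe^{-2s}\ge1-1/s$, all of them are this accurate. Assume that this event occurs. Write $S_v$ and $w_v$ for the values at $u$ of (1)–(3), formed from the algorithm's lists. By Lemma 10, at every node that the algorithm processes,

$$|\hat S_v(\sigma)-S_v(\sigma)|\le qs\cdot2s^{-4}<\frac1{2s}\qquad\text{for all }\sigma\in\prod_c\Lambda_c.\tag{4}$$

*The invariant.* The lists depend on the coin tosses, but we show that the weights of their members do not. We claim that the algorithm does not stop early, and that at every node

$$\{\sigma\in\Lambda_v^*:w_v^*(\sigma)>0\}\subset\Lambda_v\subset\Lambda_v^*,\qquad w_v=w_v^*\ \text{ on }\Lambda_v .\tag{5}$$

This is clear at the leaves. Assume it for the children of $v$. Then $\prod_c\Lambda_c\subset\prod_c\Lambda_c^*$, and $S_v=S_v^*$ on the smaller product. By (G2) and (5) for the children, $\Lambda_v^*\subset\prod_c\Lambda_c$. In particular, the maximum of $S_v$ equals $S_v^{\max}$. Now (4) and step 3 give

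$$\{\sigma:S_v^*(\sigma)\ge S_v^{\max}-1\}\subset\Lambda_v\subset\Lambda_v^* .\tag{6}$$

By (G1), the algorithm does not stop at $v$. To compare the weights, let $\sigma\in\Lambda_v^*$. We distinguish two cases.

*Case I: $S_v^*(\sigma)\le S_v^{\max}-1$.* Both lists contain a maximizer of the score, and its factor in (3) vanishes. Hence $w_v^*(\sigma)=0$, and also $w_v(\sigma)=0$ if $\sigma\in\Lambda_v$.

*Case II: $S_v^*(\sigma)>S_v^{\max}-1$.* Then $\sigma\in\Lambda_v$ by (6). Also by (6), each $\tau\in\Lambda_v^*\setminus\Lambda_v$ has $S_v^*(\tau)<S_v^*(\sigma)$, so its factor in (3) equals one. Hence $w_v(\sigma)=w_v^*(\sigma)$.

This proves (5) at $v$.

*The output.* At the root, $\sigma^*\in\Lambda_v^*\subset\prod_c\Lambda_c$. By (G3) and (4), the algorithm returns $\sigma^*$. Therefore $P_{\sigma^*}(u)\ge1-1/s$.

Finally, the restriction of $\sigma^*$ to any node lies in the ideal list of that node. Applying (G2) at the parent of leaf $j$ gives $\chi(q\sigma_j^*u_j)>0$. Hence $\sigma_j^*u_j>-1/q\ge-1/2$. This proves (iii) and completes the proof. ■

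## 5. Conclusion

This paper studied the label complexity of smooth problems as the dimension grows. Suppose that all partial derivatives of the boundary are bounded by one and that the density is bounded by a constant. Then any fixed advantage over random guessing costs $\exp(d^{1-o(1)})$ labels in the worst case. For the uniform distribution, the power of $d$ is the same as for Lipschitz boundaries learned passively with arbitrary noise. With Euclidean smoothness, the corresponding equality of powers holds at every accuracy $d^{-\beta}$.

These statements concern the leading power in the logarithm of the label complexity. They are compatible with the savings in $1/\varepsilon$ that active learning achieves in fixed dimension. They are also asymptotic, and the constant $\kappa_0$ given by the proof is very large.

We have not determined the lower-order factors in the exponent. The lower bound in Theorem 5 falls short of $K$ by a factor $\exp(O(\sqrt{\ln K\ln\ln K}))$, so it does not give a bound of the form $e^{cd}$. The upper bound exceeds $K$ by a factor of order $\ln(d/\varepsilon)$, which matters for Euclidean smoothness at fixed accuracy. The first loss reflects the individual degree in Theorem 8, and it would be interesting to find the least degree for which that theorem holds.
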